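# Covariance estimation under heavy tails: optimal constants for the dimension and confidence terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the one-dimensional marginals of a random vector have kurtosis at most $\kappa$, its covariance $\Sigma$ can be estimated in operator norm at the Gaussian rate, up to a constant factor. We identify the constants. With probability $1-\alpha$, the relative error of our estimator is, to leading order, at most
$$2\sqrt{\frac{\kappa\, r(\Sigma)}{3n}}+\sqrt{\frac{2(\kappa-1)\log(2/\alpha)}{n}},$$
where $r(\Sigma)$ is the effective rank. Neither constant can be lowered. Bounded kurtosis suffices when $\log(2/\alpha)/r(\Sigma)$ is small or large. In between, we also need one tail bound on the norm of the vector.

**Keywords:** covariance, heavy tails, sub-Gaussian estimators, minimax constants.

## 1 Introduction

We consider the estimation of a covariance matrix in the operator norm $\|\cdot\|$ from a finite, possibly heavy-tailed sample. The setting is that of [Rico, 2022, Chapter 3].

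**Assumption 1.1** (bounded kurtosis). $X,X_1,\dots,X_n$ are i.i.d. centered vectors in $\mathbb R^d$ with covariance $\Sigma\ne0$, and $\mathbb E\langle X,u\rangle^4\le\kappa\langle u,\Sigma u\rangle^2$ for all $u\in\mathbb R^d$.

Write $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|$ and $t=\log(2/\alpha)$, where $1-\alpha$ is the confidence level. The optimal rate is known. The next result removed a logarithm from the bound of [Mendelson and Zhivotovskiy, 2020]. See also the parallel work [Abdalla and Zhivotovskiy, 2022].

**Theorem 1.2** ([Rico, 2022, Theorem 3.3]; [Oliveira and Rico, 2024, Theorem 1.3]). *There is an estimator such that, under Assumption 1.1 and for $n\ge C(\kappa)(r(\Sigma)+t)$, with probability at least $1-\alpha$,*
$$\|\widehat\Sigma-\Sigma\|\le C(\kappa)\|\Sigma\|\sqrt{(r(\Sigma)+t)/n}.$$

We keep this guarantee and replace $C(\kappa)$ by the optimal constants.

**Theorem 1.3** (Main result). *For $\kappa>1$ and $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\kappa,\varepsilon$, with the following property. For all $n,d,\alpha$ there is an estimator $\widehat\Sigma$ such that, under Assumption 1.1 and for $n\ge C(r(\Sigma)+t)$, the following holds with probability at least $1-\alpha$. The error is at most $C\|\Sigma\|\sqrt{(r(\Sigma)+t)/n}$. Moreover,*
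$$\frac{\|\widehat\Sigma-\Sigma\|}{\|\Sigma\|}\le(1+\varepsilon)\left(2\sqrt{\frac{\kappa\,r(\Sigma)}{3n}}+\sqrt{\frac{2(\kappa-1)t}{n}}\right)+\frac{C}{\sqrt n}\tag{1.1}$$
*whenever at least one of these conditions is satisfied:*

1. $t\le c\,r(\Sigma)$;
2. $t\ge C\,r(\Sigma)$;
3. $\mathbb P\big[\|X\|^2>c\|\Sigma\|\sqrt{nt}\big]\le ct/n$.

When $t$ is comparable to $r(\Sigma)$, Markov's inequality already bounds the probability in condition 3 by a constant times $t/n$. The condition asks for a smaller constant. For example, suppose $\mathbb E\|X\|^p\le L(\operatorname{tr}\Sigma)^{p/2}$ for some $p>4$. Then (1.1) holds for every ratio $t/r(\Sigma)$, once $n/(r(\Sigma)+t)$ is large in terms of $p,L,\kappa,\varepsilon$.

To state optimality, fix $\kappa>1$. Let $\mathcal R(n,r,\alpha)$ be the infimum of all $\rho$ with the following property: in every dimension, some estimator has $\mathbb P[\|\widehat\Sigma-\Sigma\|\le\rho\|\Sigma\|]\ge1-\alpha$ for all laws satisfying Assumption 1.1 and $r(\Sigma)\le r$.

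**Theorem 1.4** (Exact minimax constants). *Along any sequence with $r\ge1$, $\alpha\le1/2$ and $(r+t)/n\to0$:*

*(a) if $t/r\to0$ and $\kappa\ge3$, then $\mathcal R=(1+o(1))\,2\sqrt{\kappa r/(3n)}$;*

*(b) if $t/r\to\infty$, then $\mathcal R=(1+o(1))\sqrt{2(\kappa-1)t/n}$.*

For $\kappa<3$ the effective rank is bounded, by (2.1) below, so there is no high-dimensional regime.

We do not prove (1.1) when conditions 1–3 all fail. The estimator needs $\kappa$ and is not computationally efficient, and we do not treat contaminated samples.

**1.1 Main proof ideas.** The factor $\kappa/3$ comes from applying the kurtosis bound in Gaussian random directions. To attain it, we shrink each observation according to its length and delete a few points.

The spectrum is controlled by the barrier method [Batson et al., 2012; Srivastava and Vershynin, 2013], in a variational form related to [Allen-Zhu et al., 2015]. The resulting matrix inequality has the shape of the free-probability formula of [Lehner, 1999]. The barrier argument discards points using the unknown distribution, so we must show that an estimator can keep them. This uses a counting lemma based on Maurey's random rounding, in the spirit of [Tikhomirov, 2018].

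For the confidence term we combine an exponential-moment argument in the style of [Catoni, 2012] with quadratic down-weighting, as in the scalar estimator of [Lee and Valiant, 2022a]. One set of weights serves all directions, so nothing is lost in passing from quadratic forms to a matrix.

**1.2 Further background.** Explicit constants follow from [Catoni and Giulini, 2017, Proposition 4.2]. With the Cauchy–Schwarz bounds on its moment parameters, it gives leading terms $4\sqrt{2\kappa r/n}$ and $2\sqrt{2\kappa t/n}$ in the two regimes of Theorem 1.4.

Sharp constants for the sample covariance are known for Gaussian data [Han, 2022], and for isotropic vectors whose projections have concentrated norms [Chafaï and Tikhomirov, 2018]. Assumption 1.1 implies no such concentration. For free-probability bounds on other matrix sums, see [Brailovskaya and van Handel, 2024] and the barrier arguments of [Wang et al., 2026]. Constants for mean vectors are studied in [Lee and Valiant, 2022b; Gupta et al., 2024].

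**1.3 Organization.** Section 2 contains preliminaries. Sections 3 and 4 treat the dimension term, and Section 5 adds the confidence term. Theorems 1.3 and 1.4 are proved in Sections 6 and 7.

## 2 Some preliminaries

### 2.1 The fourth-moment matrix

**Lemma 2.1.** *Make Assumption 1.1, with $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le r$. The eigenvalues $w_1\ge w_2\ge\cdots$ of $\mathbb E\|X\|^2XX^\top$ satisfy*
$$w_1\le\frac43\cdot\frac\kappa3(r+2),\qquad w_j\le\frac\kappa3\Big(1+\frac1j\Big)(r+1).$$

*Proof.* Let $P$ be an orthogonal projection. Averaging the kurtosis bound over directions $\theta\sim N(0,P)$ gives
$$3\,\mathbb E\|PX\|^4\le\kappa\big[(\operatorname{tr}\Sigma P)^2+2\operatorname{tr}((\Sigma P)^2)\big]\le\kappa(\operatorname{tr}\Sigma P+1)^2.\tag{2.1}$$
If $P$ projects onto the top $j$ eigenvectors, Cauchy–Schwarz yields $jw_j\le\mathbb E\|X\|^2\|PX\|^2\le\frac\kappa3(r+1)(j+1)$.

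Now let $u$ be a unit vector, $a=\langle X,u\rangle^2$ and $b=\|X\|^2/r$. Averaging over $\theta\sim N(u,I/r)$ gives
$$9\,\mathbb E\,ab\le\mathbb E[a^2+6ab+3b^2]\le\kappa\,\mathbb E\langle\theta,\Sigma\theta\rangle^2\le\kappa(4+6/r).\qquad\square$$

### 2.2 A normalized setting

Sections 3–5 concern a rescaled sample.

**Assumption 2.2** (parameters $K\ge1$ and $1\le r\le n$). The vectors $\xi,\xi_1,\dots,\xi_n$ are i.i.d., and there is a positive definite $S\preceq I$ with $\operatorname{tr}S\le r$ such that $n\mathbb E\langle\xi,e\rangle^4\le(K/r)\langle e,Se\rangle^2$ for all $e$.

Set
$$\Gamma=\mathbb E\,\xi\xi^\top,\quad W=n\mathbb E\|\xi\|^2\xi\xi^\top,\quad Y_i=\frac{\xi_i}{\sqrt{1+\|\xi_i\|^4}},\quad A_J=\sum_{i\in J}Y_iY_i^\top .$$
Define $Y$ from $\xi$ in the same way. Note that $\|Y\|^2\le1/2$. Minkowski's inequality gives
$$n\mathbb E\langle\xi,H\xi\rangle^2\le(K/r)(\operatorname{tr}SH)^2\qquad(H\succeq0).\tag{2.2}$$
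Together with Cauchy–Schwarz, this implies
$$n\mathbb E\|\xi\|^4\le Kr,\qquad W\preceq KS,\qquad\Gamma\preceq\sqrt{K/(nr)}\,S.\tag{2.3}$$

### 2.3 Concentration inequalities

We use three standard results.

* [Freedman, 1975]. A martingale started at zero, with increments at most $b$ and predictable variation at most $V$, ever exceeds $x$ with probability at most $\exp(-x^2/(2V+2bx/3))$.
* Bousquet's inequality [Boucheron et al., 2013, Theorem 12.5]. Let $Z=\sup_f\sum_i(f(Y_i)-\mathbb Ef)$ over a separable class with $|f-\mathbb Ef|\le b\le1$ and $n\operatorname{Var}f\le V$. Then $\log\mathbb Ee^{x(Z-\mathbb EZ)}\le(V+2b\mathbb EZ)(e^{bx}-1-bx)/b^2$ for $x\ge0$. In particular,
$$\operatorname{Var}Z\le V+2b\,\mathbb EZ,\qquad\log\mathbb Ee^Z\le(1+2b)\mathbb EZ+(1+b)V/2.\tag{2.4}$$
* Vector contraction [Maurer, 2016]. For $L$-Lipschitz $h:\mathbb R^k\to\mathbb R$ and independent random signs, $\mathbb E\sup_f\sum_i\epsilon_ih(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_{i,l}\epsilon_{il}f_l(x_i)$.

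## 3 Counting arguments for small subsamples

After a few deletions, every small subsample has nearly the norm of its longest member.

**Lemma 3.1.** *Make Assumption 2.2 and fix $\delta\in(0,1)$. There are $\gamma\in(0,1)$ and $C_\delta$, depending only on $K,\delta$, and a rule declaring certain sets $D\subset[n]$ removable, with the properties below. The rule uses only $r$, $\gamma$ and $(Y_i)_{i\in D}$, and the empty set is removable.*

*(a) $\sum_De^{|D|/\delta}\,\mathbb P[D\text{ is removable}]\le\exp(C_\delta r^{3/4})$.*

*(b) Let $\mathcal I$ be the complement of a largest removable set. Every nonempty $J\subset\mathcal I$ with $|J|\le\gamma r$ satisfies $\|A_J\|\le\max_{i\in J}\|Y_i\|^2+\delta$.*

We call $\mathcal I$ the *$\delta$-retained set*. By (a),
$$\mathbb P[n-|\mathcal I|>x]\le\exp(C_\delta r^{3/4}-x/\delta).\tag{3.1}$$

*Proof.* Put $\hat Y_j=Y_j/\|Y_j\|$, with $0/0=0$. For integers $1\le l\le\gamma r$ and $N\in\mathbb Z^n$, define
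$$\zeta_l=l/r,\quad h_l=\zeta_l^{1/4}/l,\quad e_N=\sum_jN_j\hat Y_j,\quad\omega_l(N)=\prod_j(\zeta_l\|Y_j\|^4)^{|N_j|}.$$
A *pattern of order $l$* is a pair $(N,Q)$, where $Q\subset[n]\setminus\operatorname{supp}N$ has $l$ elements and the support $Q\cup\operatorname{supp}N$ has at most $8l$ elements. It is *active* if
$$\omega_l(N)\ge\zeta_l^{l/4}/r\quad\text{and}\quad\langle Y_i,e_N\rangle^2>h_l\|e_N\|^2\ \text{ for all }i\in Q.$$
A set is removable if it is a disjoint union of supports of active patterns.

*Part (a).* Condition on the points in $\operatorname{supp}N$. Each other index satisfies the second inequality with probability at most $K/(nrh_l^2)=Kl\zeta_l^{1/2}/n$. Summing over $Q$ gives at most $(eK\zeta_l^{1/2})^l$. Also,
$$\sum_N\mathbb E\,\omega_l(N)\le(1+3\zeta_l\mathbb E\|Y\|^4)^n\le e^{3Kl}.$$
So the expected number of active patterns of order $l$ is at most $r(Ke^{3K+1}\zeta_l^{1/4})^l$.

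Let $C_1=Ke^{3K+1+8/\delta}$ and require $C_1\gamma^{1/4}\le1/2$. Patterns with disjoint supports are independent. Hence the sum in (a) is at most
$$\prod_{\text{patterns}}\big(1+e^{8l/\delta}\mathbb P[\text{active}]\big)\le\exp\Big(\sum_lrC_1\zeta_l^{1/4}2^{1-l}\Big)\le\exp(4C_1r^{3/4}).$$

*Part (b).* By maximality, no active pattern is supported in $\mathcal I$. Fix $J_0\subset\mathcal I$ with $|J_0|\le\gamma r$, and put $\mu=\max_{J_0}\|Y_i\|^2$. In this part $C$ depends only on $\delta$, and $\gamma\le e^{-2}$.

**Claim.** If $J\subset J_0$ has size $s$ and $\Lambda:=\|A_J\|\ge\mu+\delta/2$, then some $J'\subset J$ with $|J'|\le s/2$ has $\|A_{J'}\|\ge(1-C\zeta_s^{1/16})\Lambda$.

Iterating until the norm falls below $\mu+\delta/2$ gives $(1-C\gamma^{1/16})\|A_{J_0}\|\le\mu+\delta/2$. This proves (b) for small $\gamma$.

To prove the claim, let $\rho_j=\sum_{i\in J\setminus\{j\}}\langle Y_i,\hat Y_j\rangle^2\le\Lambda$ for $j\in J$. Suppose $\|Y_j\|^4\ge\zeta_s^{1/4}$. Taking $N$ to be the $j$th coordinate vector shows that the $l$th largest term of $\rho_j$ is at most $h_l$. Then $\rho_j\le4\zeta_s^{1/4}$. Otherwise $\|Y_j\|\le\zeta_s^{1/16}$. In both cases,
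$$\|Y_j\|\rho_j\le C\Lambda\zeta_s^{1/16}.\tag{3.2}$$

Let $u$ be a top unit eigenvector of $A_J$, and put $a_j=\langle u,Y_j\rangle/\Lambda$. Then $u=\sum_Ja_jY_j$ and $\sum_Ja_j^2\le2/\delta$. With $q=\sqrt{s\delta/2}/256$ we have $q\sum_J|a_j|\le s/256$.

For $j\in J$, round $qa_j\|Y_j\|$ to an adjacent integer $N_j$, independently and without bias. Put $N_j=0$ off $J$. Then $\operatorname{Var}N_j\le\mathbb E|N_j|=q|a_j|\|Y_j\|$. Let $l=\lceil s/8\rceil$ and
$$d_i=\sum_{j\ne i}(N_j-\mathbb EN_j)\langle Y_i,\hat Y_j\rangle.$$
Using $4x\log(1/x)\le2\le\log(1/\zeta_l)$ and (3.2), we obtain
$$\mathbb E\log\frac1{\omega_l(N)}\le\frac s{128}\log\frac1{\zeta_l},\qquad\mathbb E\|e_N\|^2\le s,\qquad\mathbb E\sum_{i\in J}d_i^2\le Cs\Lambda\zeta_s^{1/16}.$$

By Markov's inequality, some realization exceeds none of these three bounds by more than a factor four. For it, $\omega_l(N)\ge\zeta_l^{l/4}$ and $|\operatorname{supp}N|\le s/32$. Since no pattern is active, fewer than $l$ indices of $J\setminus\operatorname{supp}N$ have $\langle Y_i,e_N\rangle^2>4sh_l$. Let $J'$ consist of those indices and $\operatorname{supp}N$. Then $|J'|\le s/2$.

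For $i\in J\setminus J'$,
$$\langle Y_i,e_N\rangle-d_i=q\,(1-\|Y_i\|^2/\Lambda)\langle u,Y_i\rangle,\qquad1-\|Y_i\|^2/\Lambda\ge\delta/2.$$
Squaring and summing gives
$$\sum_{J\setminus J'}\langle u,Y_i\rangle^2\le\frac Cs\Big(s^2h_l+\sum_{i\in J} d_i^2\Big)\le C\Lambda\zeta_s^{1/16},$$
which proves the claim. $\square$

## 4 From small subsamples to the whole matrix

The main result of this section is a two-sided matrix inequality.

**Proposition 4.1.** *Make Assumption 2.2. For $\varepsilon\in(0,1)$ there is $c=c(K,\varepsilon)>0$ with the following property. Let $r\ge1/c$, let $\Pi$ be a fixed orthogonal projection of rank at most $cr$, and let $\mathcal I$ be the $(\varepsilon/15)$-retained set. With probability at least $1-e^{-cr}$,*
$$\pm(A_{\mathcal I}-n\Gamma)\preceq(1+\varepsilon)I-\Pi/3+W.$$

### 4.1 A barrier argument

We first allow deletions that depend on the distribution.

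**Lemma 4.2.** *Make Assumption 2.2. For $\varepsilon\in(0,1)$ there is $c=c_*(\varepsilon)>0$, depending also on $K$, with the following property. Let $r\ge1/c$. Fix a sign $\varsigma=\pm1$, a set $J\subset[n]$ with $n-|J|\le cr$, and a matrix $B_0$ with $I/10\preceq B_0\preceq I$ and $\operatorname{rank}(I-B_0)\le cr$. With probability at least $1-e^{-cr}$, there is $T\subset J$ with $|T|\le\varepsilon r$ and*
$$\varsigma(A_{J\setminus T}-n\Gamma)\preceq B_0+W+\varepsilon I.$$

*Proof.* Let $\delta=\varepsilon/(10K)$. Throughout, $c$ is small, and hence $r$ is large, in terms of $K,\delta$.

*The potential.* For symmetric $R$, put $y=\|\xi\|^2$, $a=\langle\xi,R\xi\rangle/(1-\delta)$ and
$$F(R)=\frac\delta r\operatorname{tr}(SR)+\frac n{\delta^4r}\,\mathbb E(a-y)_+^2 .$$
This function is convex and increasing in the semidefinite order. Matrix inversion is operator convex, so $G(B)=F(B^{-1})$ is convex on positive definite matrices. It diverges as $B$ becomes singular. Define
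$$\Phi(B)=\min\{x+G(B+xI):x\ge0,\ B+xI\succ0\}.$$
Then $B+\Phi(B)I\succeq0$.

At the minimizer $x$, let $R=(B+xI)^{-1}$ and $M=R\,\nabla F(R)\,R$. Differentiating in $x$ gives $\operatorname{tr}M\le1$. Since $\nabla F\succeq\delta S/r$, we also have $RSR\preceq(r/\delta)M$. The inequality $(p+q)_+^2\le p_+^2+2p_+q+q^2$ and (2.2) now give, for symmetric $H$,
$$F(R+RHR)\le F(R)+\operatorname{tr}(MH)+L(\operatorname{tr}M|H|)^2,\qquad L=2K\delta^{-6}.\tag{4.1}$$

To bound $\Phi(B_0)$, try $x=2\delta$. If $P$ projects onto the range of $I-B_0$, then $(B_0+2\delta I)^{-1}\preceq(1-\delta)I+10P$. By (2.2),
$$\Phi(B_0)\le2\delta+\delta(1+10c)+200Kc^2\delta^{-4}\le4\delta.$$

*One step.* Suppose $\Phi(B)\le1$, draw a fresh $\xi$, and put $m=\langle\xi,M\xi\rangle$. Then
$$n\mathbb Em^2\le K/r,\qquad n\mathbb E(a-y)_+^2\le\delta^4r.$$
Let $\chi$ be the indicator of $\{a\le y+1/4,\ m\le1/(\delta r)\}$. By Markov's inequality, $n\mathbb P[\chi=0]\le2K\delta^2r$. Update the matrix to
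$$B'=B+\Delta-\varsigma\chi YY^\top,\qquad\Delta=W/n+\varsigma\Gamma .$$
By convexity,
$$\Phi(B')\le x+(1-\delta)\,G\Big(R^{-1}-\frac{\varsigma\chi YY^\top}{1-\delta}\Big)+\delta\,G\Big(R^{-1}+\frac\Delta\delta\Big).\tag{4.2}$$
The computations below show that both arguments are positive definite.

Consider the first term. When $\chi=1$, we have $1+y^2-\varsigma a\ge1/2$. Set $b=(1+y^2-\varsigma a)^{-1}\le2$. By the Sherman–Morrison formula, the inverse of the argument is $R+RHR$ with $H=\varsigma b\,\xi\xi^\top/(1-\delta)$. By (4.1), this term is at most $(1-\delta)F(R)+Z$, where
$$Z=\chi(\varsigma bm+5Lm^2),\qquad|Z|\le3\chi m\le3/(\delta r).$$

The choice of shrinkage enters through the identity
$$(\varsigma+y)(1-\varsigma y+y^2)=\varsigma+y^3.$$
It shows that $\varsigma b\le\varsigma+y$ at $a=y$. Since $\varsigma b$ increases in $a$ with derivative $b^2\le4$, we get $\varsigma b\le\varsigma+y+4(a-y)_+$ when $\chi=1$. Also $\mathbb E(\varsigma+y)m=\operatorname{tr}M\Delta$. By Cauchy–Schwarz,
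$$\mathbb EZ\le\operatorname{tr}M\Delta+\mathbb E(1-\chi)m+4\mathbb E\,m(a-y)_++5L\,\mathbb Em^2\le\operatorname{tr}M\Delta+3K\delta/n.$$

For the second term, (2.3) gives $\pm\Delta\preceq\eta S$ with $\eta=2K/\sqrt{nr}$. Moreover, $\|S^{1/2}RS^{1/2}\|\le(\operatorname{tr}RSR)^{1/2}\le\sqrt{r/\delta}$. Therefore
$$\|R^{1/2}\Delta R^{1/2}\|\le\eta\sqrt{r/\delta}\le\delta/2,\qquad\|\Delta R\Delta\|\le\eta^2\sqrt{r/\delta}.$$
Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, the inverse of the argument is at most $R+RHR$, where now $H=-\Delta/\delta+2\Delta R\Delta/\delta^2$ and $\|H\|\le2\eta/\delta$. By (4.1), the second term is at most
$$\delta F(R)-\operatorname{tr}M\Delta+\eta^2\big(2\sqrt r\,\delta^{-3/2}+4L/\delta\big)\le\delta F(R)-\operatorname{tr}M\Delta+\delta/n.$$
Thus (4.2) becomes
$$\Phi(B')-\Phi(B)\le Z-\mathbb EZ+4K\delta/n.$$

*Iteration.* Process the points of $J$ in order, stopping if $\Phi$ exceeds $1$. Let $T$ collect the indices with $\chi=0$. The martingale with increments $Z-\mathbb EZ$ has predictable variation at most $9K/r$. By Freedman's inequality, it never exceeds $\delta$, except with probability $\exp(-\delta^2r/(22K))$. The exponential Markov inequality gives $\mathbb P[|T|>\varepsilon r]\le\exp(4K\delta^2r-\varepsilon r)\le e^{-\varepsilon r/2}$.

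Outside these events, $\Phi\le9K\delta<1$ throughout, so the process is never stopped. At the end,
$$B_0+|J|\Delta-\varsigma A_{J\setminus T}+9K\delta I\succeq0.$$
Finally, (2.3) gives $|J|\Delta\preceq W+\varsigma n\Gamma+K\delta I$. $\square$

### 4.2 Restoring the discarded points

*Proof of Proposition 4.1.* Let $\delta=\varepsilon/15$, and take $\gamma$ from Lemma 3.1.

*Lower bound.* Let $c_0=c_*(\delta)$. For fixed $D$ with $|D|\le c_0r$, apply Lemma 4.2 with $\varsigma=-1$, $J=[n]\setminus D$ and $B_0=I-\Pi/3$. Since $A_J\succeq A_{J\setminus T}$, the desired inequality for $A_J$ fails with probability at most $e^{-c_0r}$. This failure is independent of the removability of $D$. By Lemma 3.1(a) and (3.1), the inequality for $A_{\mathcal I}$ fails with probability at most $2\exp(C_\delta r^{3/4}-c_0r)$.

*Upper bound.* Call $i$ *long* if $\|Y_i\|^2>\delta$. This has probability at most $Kr/(\delta^2n)$. Let $p=\lceil1/\delta\rceil$ and $\gamma_0=\min(\gamma,\delta)$. For $j=1,\dots,p$, put $c_j=c_*(\gamma_{j-1}/2)$ and choose $0<\gamma_j\le\min(\gamma_{j-1},c_j)/2$ with
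$$\gamma_j\log\frac{eK}{\delta^2\gamma_j}\le c_j/2.$$
The expected number of sets of at most $\gamma_jr$ long indices is then at most $e^{c_jr/2}$.

Fix $H$ with $|H|\le\gamma_jr$ and condition on its points. Suppose they are all long and $\|A_H\|\le1/2+\delta$. Lemma 4.2 applies with accuracy $\gamma_{j-1}/2$, $\varsigma=1$, $J=[n]\setminus H$ and
$$B_0=I-\Pi/3-A_H\succeq I/10.$$
Take a union bound. Outside an event of probability $\sum_je^{-c_jr/2}$, every such pair $(j,H)$ has a set $T$, disjoint from $H$, with
$$|T|\le\gamma_{j-1}r/2,\qquad A_{[n]\setminus T}-n\Gamma\preceq(1+\delta)I-\Pi/3+W.\tag{4.3}$$

Now fix a unit vector $u$, and give index $i$ the mass $\langle u,Y_i\rangle^2$. Let $\mathcal I_j$ consist of the $\lfloor\gamma_jr\rfloor$ indices of $\mathcal I$ with largest mass, or all of $\mathcal I$ if it has fewer. By Lemma 3.1(b), $\mathcal I_0$ has mass at most $1$. So some $\mathcal I_{j-1}\setminus\mathcal I_j$ has mass at most $\delta$.

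Let $H$ be the set of long indices in $\mathcal I_j$. Lemma 3.1(b) gives $\|A_H\|\le1/2+\delta$, so there is a set $T$ satisfying (4.3). The set $T\cap\mathcal I_j$ has no long index, so its mass is at most $2\delta$ by the same lemma. The set $T\cap(\mathcal I\setminus\mathcal I_j)$ has no more elements than $\mathcal I_{j-1}\setminus\mathcal I_j$, so its mass is at most $\delta$. Hence
$$\langle u,A_{\mathcal I}u\rangle\le\langle u,A_{[n]\setminus T}u\rangle+3\delta,$$
and (4.3) finishes the proof. $\square$

## 5 Truncated empirical processes and the confidence term

We now obtain both constants together when $t$ is comparable to $r$.

**Proposition 5.1.** *For $K\ge1$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Make Assumption 2.2 with $r\ge1/c$ and $n\ge r/c$. Suppose that:*

* *$W\preceq I+\Pi/3$ for an orthogonal projection $\Pi$ of rank at most $cr$;*
* *$n\mathbb P[\|\xi\|^2>c]\le cr$;*
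* *a given symmetric matrix $\Gamma_0$ satisfies $n\mathbb E(\langle\xi,u\rangle^2-\langle u,\Gamma_0u\rangle)^2\le v$ for all unit $u$;*
* *$t/r$ and $vr$ lie in $[1/K,K]$.*

*Then a matrix $\widehat A$, computed from the sample and $K,\varepsilon,r,t,v,\Gamma_0$, satisfies*
$$\mathbb P\big[\|\widehat A-n\Gamma\|\le2+\sqrt{2vt}+\varepsilon\big]\ge1-e^{-t}.$$

Constants are chosen in the following order. First take $\delta$ small in terms of $K,\varepsilon$, and take $\gamma$ from Lemma 3.1. Put $B=2+6K/\gamma$ and $m=\lceil B^2/\delta\rceil$. Next take $\beta$ small in terms of $K,\delta$, and put $\eta=\beta^5$. Choose $c$ last. Constants $C$ depend only on $K$, while constants $C'$ may also depend on $\delta$. Set $\lambda=\sqrt{2t/v}$, so that $\sqrt2\,r/K\le\lambda\le\sqrt2Kr$.

### 5.1 Two lemmas for short vectors

In this subsection $\xi$ is any vector satisfying Assumption 2.2 with $2K$ in place of $K$, together with $\|\xi\|^2\le c$ and $W\preceq(1+\delta)(I+\Pi/3)$. Let $\nu$ be $n$ times the law of $Y$. Define
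$$E(w)=\{x:\sqrt\lambda\,|\langle w,x\rangle|>\eta\}.$$
Call $w$ *negligible* if $\nu(E(w))\le\eta r$ and $E(w)$ contains at most $\eta r$ of the $Y_i$. The first lemma uses the Gaussian shift argument from the proof of the dual Sudakov inequality.

**Lemma 5.2.** *Let $\mathcal E_{\boldsymbol\theta}$, $\boldsymbol\theta\in(\mathbb R^d)^k$, be jointly measurable events of probability at most $p$. Consider the event that there are unit vectors $u_1,\dots,u_k$ such that $\mathcal E_{\boldsymbol\theta}$ occurs whenever all $\theta_l-u_l$ are negligible. Its probability is at most $e^{-r/\eta}+(2e^{\eta r})^kp$.*

*Proof.* Let $\mu=N(0,I/(2\eta r))$. For $\|x\|^2\le c$, a sixth-moment bound gives $\mu\{w:x\in E(w)\}\le C\eta^{-9}c\|x\|^4$. By (2.3), $\mathbb E\exp(\sum_i\|Y_i\|^4)\le e^{4Kr}$. Thus $\sum_i\|Y_i\|^4\le(4K+1/\eta)r$, except with probability $e^{-r/\eta}$.

On this event, Markov's inequality shows that the set $\mathcal N$ of negligible vectors has $\mu(\mathcal N)\ge1/2$, since $c$ is small. As $\mathcal N$ is symmetric, $\mu(u+\mathcal N)\ge e^{-\eta r}/2$ for every unit $u$. The event in the statement therefore forces
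$$\mu^{\otimes k}\{\boldsymbol\theta:\mathcal E_{\boldsymbol\theta}\text{ occurs}\}\ge(2e^{\eta r})^{-k}.$$
The left side has mean at most $p$. $\square$

**Lemma 5.3.** *Let $\phi_u(x)=\min(\lambda\langle u,x\rangle^2,\beta)$. Let $V$ be a nonempty set of unit vectors $u$ with $\nu\{x:\sqrt\lambda|\langle u,x\rangle|>2\beta\}\le2\eta r$. Then*
$$\mathbb E\sup_{u\in V}\Big|\sum_i\phi_u(Y_i)-\nu(\phi_u)\Big|\le2\lambda+C\delta r.$$

*Proof.* Apply Proposition 4.1 with accuracy $\delta$. Let $\mathcal I$ and $\gamma'$ be the corresponding retained set and constant of Lemma 3.1. With probability at least $3/4$, we have $\|A_{\mathcal I}-n\Gamma\|\le2+3\delta$ and $n-|\mathcal I|\le\delta r$.

Suppose some $u\in V$ has more than $\gamma'r$ points with $\lambda\langle u,Y_i\rangle^2>\beta$. Whenever $\theta-u$ is negligible, the set $\{x:\sqrt\lambda|\langle\theta,x\rangle|>3\beta\}$ has $\nu$-measure at most $3\eta r$, yet contains at least $\gamma'r/2$ sample points. For fixed $\theta$, this has probability at most $(6e\eta/\gamma')^{\gamma'r/2}\le e^{-\gamma'r}$. By Lemma 5.2, no such $u$ exists with probability at least $3/4$.

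When both events hold, Lemma 3.1(b) gives, for all $u\in V$,
$$\Big|\sum_i\phi_u(Y_i)-\lambda\langle u,A_{\mathcal I}u\rangle\Big|\le\lambda(c+\delta)+\beta\delta r.$$
Cauchy–Schwarz gives $|\nu(\phi_u)-\lambda n\langle u,\Gamma u\rangle|\le\lambda c\|W\|+C\sqrt\eta\,r$. So the supremum has a median at most $2\lambda+C\delta r$. By the variance bound in (2.4), its mean exceeds this by at most $C\sqrt r$. $\square$

### 5.2 A uniform exponential inequality

Return to Proposition 5.1. Replace $\xi$ and each $\xi_i$ by zero when its squared norm exceeds $c$. Form $Y$, $Y_i$ and $\nu$ from the truncated vectors, but keep the original $\Gamma$. For unit $u$, define
$$a_u=\lambda\langle u,\Gamma_0u\rangle,\qquad z_u(x)=\lambda\langle u,x\rangle^2-a_u,\qquad\bar z_u=\min(z_u,B).$$
By (2.3) and the hypothesis on $\Gamma_0$, we have $|a_u|\le C\sqrt{r/n}\le C\sqrt c$. Truncation and shrinkage only decrease $\langle\xi,u\rangle^2$, and they change its mean by at most $(\sqrt{Kc}+c\|W\|)/n$. Consequently,
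$$\big|\nu(z_u)-\lambda n\langle u,(\Gamma-\Gamma_0)u\rangle\big|\le\delta r,\qquad\nu(z_u^2)\le2t+\delta r.\tag{5.1}$$

For a sign $\varsigma$ and a tuple $\mathbf u=(u_0,\dots,u_m)$ of unit vectors, put
$$\Psi(z_0,\dots,z_m)=\log\Big(1+\varsigma z_0+\frac{z_0^2}3+\frac{\sum_{l=1}^mz_l^2}{6(1-\delta)m}\Big),\qquad F_{\mathbf u}=\Psi(\bar z_{u_0},\dots,\bar z_{u_m}).$$
Note that $\Psi\ge-\log4$.

**Lemma 5.4.** *For each sign, with probability at least $1-e^{-t}/4$, all tuples satisfy*
$$\sum_{i=1}^nF_{\mathbf u}(Y_i)\le n\log\mathbb Ee^{F_{\mathbf u}(Y)}+2\lambda+t+C\delta r.$$

*Proof. Localization.* Fix $\boldsymbol\theta=(\theta_0,\dots,\theta_m)$. Let $U$ be the set of tuples with $\nu(E(\theta_l-u_l))\le\eta r$ for all $l$, and suppose it is nonempty. Define
$$\mathcal A=\{x:\max_l\sqrt\lambda\,|\langle\theta_l,x\rangle|>\beta\}.$$
The fourth-moment bound for one tuple of $U$ gives $\nu(\mathcal A)\le C'r/\beta^4$. Write $x'=x\mathbf 1_{\mathcal A^c}(x)$, and set
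$$k(x)=\mathbf 1_{\mathcal A}(x)\Big[\Psi\big((\min(\lambda\langle\theta_l,x\rangle^2,B))_l\big)+C'_1\eta\Big],\qquad\ell_{\mathbf u}(x)=\Psi\big((\phi_{u_l}(x')-a_{u_l})_l\big).$$
Then $|k|,|F_{\mathbf u}|\le C'$, $|\ell_{\mathbf u}|\le C\beta$ and $\nu(\ell_{\mathbf u}^2)\le Cr$.

Consider $x\notin\bigcup_lE(\theta_l-u_l)$. If $x\notin\mathcal A$, no truncation is active and $\ell_{\mathbf u}(x)=F_{\mathbf u}(x)$. If $x\in\mathcal A$, the arguments of $\Psi$ in $k$ and in $F_{\mathbf u}$ differ by at most $2\sqrt B\eta+C\sqrt c$ each, and $|\ell_{\mathbf u}(x)|\le C\sqrt c$. For a suitable $C_1'=C_1'(K,\delta)$, therefore,
$$0\le k+\ell_{\mathbf u}-F_{\mathbf u}\le2C_1'\eta\,\mathbf 1_{\mathcal A}\quad\text{outside }\textstyle\bigcup_lE(\theta_l-u_l).\tag{5.2}$$
Since $\eta\,\nu(\mathcal A)\le C'\beta r$ and $\mathbb Ee^{F_{\mathbf u}}\ge1/4$, it follows that
$$n\log\mathbb Ee^{k+\ell_{\mathbf u}}\le n\log\mathbb Ee^{F_{\mathbf u}}+C'\beta r\qquad(\mathbf u\in U).\tag{5.3}$$

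*Change of measure.* Tilt the law of each observation by $e^{k(Y)}/\mathbb Ee^k$, and denote the new expectation by $\tilde{\mathbb E}$. We have $|\mathbb Ee^k-1|\le C'r/(\beta^4n)\le\delta/2$, so the density is at most $1+\delta$ off $\mathcal A$. Under the tilted law, Lemma 5.3 therefore applies to $\xi\mathbf 1_{\{Y\notin\mathcal A\}}$, with $V$ the set of coordinates of tuples in $U$.

The function $\Psi(z)-\varsigma z_0$ is $C\beta$-Lipschitz on $[-2\beta,2\beta]^{m+1}$. Apply Lemma 5.3 to the linear part $\varsigma z_0$ of $\Psi$, and symmetrization and vector contraction to the remainder. This gives
$$\tilde{\mathbb E}\sup_U\sum_i\big(\ell_{\mathbf u}(Y_i)-\tilde{\mathbb E}\ell_{\mathbf u}\big)\le2\lambda+C\delta r+C'\beta\,\tilde{\mathbb E}\sup_{u\in V}\Big|\sum_i\epsilon_i(\phi_u(Y_i')-a_u)\Big|.$$
The last expectation is at most $Cr$, by desymmetrization, Lemma 5.3 and the bound $|\tilde{\mathbb E}\phi_u(Y')-a_u|\le C\sqrt{r/n}$. So the right side is at most $2\lambda+C\delta r$.

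Split $U$ into at most $C/\delta$ classes, on each of which $n\widetilde{\operatorname{Var}}\,\ell_{\mathbf u}$ varies by at most $\delta r$. A Taylor expansion gives
$$n\log\tilde{\mathbb E}e^{\ell_{\mathbf u}}\ge n\tilde{\mathbb E}\ell_{\mathbf u}+\tfrac n2\widetilde{\operatorname{Var}}\,\ell_{\mathbf u}-C\beta r.$$
Applying (2.4) to each class and summing,
$$\tilde{\mathbb E}\exp\sup_U\Big[\sum_i\ell_{\mathbf u}(Y_i)-n\log\tilde{\mathbb E}e^{\ell_{\mathbf u}}\Big]\le e^{2\lambda+C\delta r}.$$
Undoing the tilt, the left side equals $\mathbb Ee^{Z_{\boldsymbol\theta}}$, where
$$Z_{\boldsymbol\theta}=\sup_U\Big[\sum_i(k+\ell_{\mathbf u})(Y_i)-n\log\mathbb Ee^{k+\ell_{\mathbf u}}\Big].$$
Hence $\mathcal E_{\boldsymbol\theta}=\{Z_{\boldsymbol\theta}>2\lambda+t+(C+1)\delta r\}$ has probability at most $e^{-t-\delta r}$. If $U$ is empty, let $\mathcal E_{\boldsymbol\theta}$ be empty.

*Conclusion.* Suppose a tuple violates the lemma with a sufficiently large $C$. By (5.2) and (5.3), $\mathcal E_{\boldsymbol\theta}$ occurs whenever all $\theta_l-u_l$ are negligible. By Lemma 5.2, this has probability at most
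$$e^{-r/\eta}+(2e^{\eta r})^{m+1}e^{-t-\delta r}\le e^{-t}/4.\qquad\square$$

### 5.3 One set of weights for all directions

*Proof of Proposition 5.1.* Let $\mathcal I$ be the $\delta$-retained set of the truncated sample. By (3.1), $n-|\mathcal I|\le(K+1)\delta r$ except with probability $e^{-t}/2$.

By Lemma 3.1(b), the $\lfloor\gamma r\rfloor$ largest values of $\lambda\langle u,Y_i\rangle^2$ over $\mathcal I$ sum to at most $2\delta\lambda$. The others are therefore at most $B-1$. Thus, for every unit $u$,
$$\sum_{i\in\mathcal I}|z_u-\bar z_u|(Y_i)\le2\delta\lambda.\tag{5.4}$$

Let $g_u=\bar z_u^2/(6(1-\delta)m)\in[0,\delta]$. Choose unit vectors $u_1,\dots,u_m$ minimizing $\sum_{i\in\mathcal I}p_i$, where
$$p_i=\prod_{l=1}^m\big(1-g_{u_l}(Y_i)\big).$$
Break ties lexicographically, and define
$$\widehat A=n\Gamma_0+\sum_{i\in\mathcal I}p_i\,(Y_iY_i^\top-\Gamma_0).$$

Replacing $u_l$ by any unit $u$ cannot decrease the objective. Omitting the argument $Y_i$,
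$$\sum_{\mathcal I}p_ig_u\le\sum_{\mathcal I}\frac{p_ig_u}{1-g_{u_l}}\le\sum_{\mathcal I}\frac{p_ig_{u_l}}{1-g_{u_l}}\le\frac1{1-\delta}\sum_{\mathcal I}p_ig_{u_l}.$$
Summing over $l$ yields
$$\sum_{\mathcal I}p_i\bar z_u^2/6\le\sum_{\mathcal I}p_i\log(1/p_i).\tag{5.5}$$

We need two scalar inequalities. Concavity of the logarithm gives $p(x+\log(1/p))\le\log(e^x+1-p)$ for $p\in(0,1]$. Also,
$$e^{z-z^2/6}\le q(z):=1+z+z^2/3,$$
because $\log q(z)-z+z^2/6$ vanishes at zero and has derivative $z^3/(9q(z))$.

Combine these with (5.5) and $1-p_i\le\sum_lg_{u_l}$. For $\mathbf u=(u,u_1,\dots,u_m)$,
$$\varsigma\sum_{\mathcal I}p_i\bar z_u\le\sum_{\mathcal I}p_i\Big(\varsigma\bar z_u-\frac{\bar z_u^2}6+\log\frac1{p_i}\Big)\le\sum_{\mathcal I}F_{\mathbf u}(Y_i)\le\sum_{i=1}^nF_{\mathbf u}(Y_i)+C\delta r.$$
Since $B\ge3/2$, we have $q(\varsigma\bar z_u)\le q(\varsigma z_u)$. By (5.1) and $\frac13+\frac16=\frac12$,
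$$n\log\mathbb Ee^{F_{\mathbf u}}\le\nu(e^{F_{\mathbf u}}-1)\le\varsigma\lambda n\langle u,(\Gamma-\Gamma_0)u\rangle+t+C\delta r.$$

Now use (5.4), and Lemma 5.4 for both signs. With probability at least $1-e^{-t}$, we get $\lambda\|\widehat A-n\Gamma\|\le2\lambda+2t+C\delta r$. Since $2t/\lambda=\sqrt{2vt}$, the result follows for small $\delta$. $\square$

## 6 The final estimator

*Proof of Theorem 1.3.* Fix $\delta$ small in terms of $\kappa,\varepsilon$. Use $\lceil\delta n\rceil$ observations for preliminary estimates, and let $n_1$ be the number remaining.

Estimate $\Sigma$ by Theorem 1.2. Estimate $\operatorname{tr}\Sigma$ by median-of-means, noting that $\operatorname{Var}\|X\|^2\le\kappa(\operatorname{tr}\Sigma)^2$. For large $C$, with probability at least $1-\alpha/2$ we obtain a symmetric matrix $\Sigma_0$ and numbers $\hat s,\hat r$ such that
$$\frac{\|\Sigma_0-\Sigma\|}{\|\Sigma\|}\le C_0\sqrt{\frac{r(\Sigma)+t}n}\le\delta,\qquad\frac{\hat s}{\|\Sigma\|},\ \frac{\hat r}{r(\Sigma)}\in[1,1+\delta],$$
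where $C_0=C_0(\kappa,\delta)$. Condition on such preliminary estimates, and divide the data by $\sqrt{\hat s}$. Then $(1+\delta)^{-1}\le\|\Sigma\|\le1$.

For a large constant $r_0$, fixed below, set
$$r=\max(\hat r,\delta t,r_0),\qquad\sigma^2=(1+\delta)\kappa n_1r/3,\qquad\xi=X/\sqrt\sigma.$$
The remaining sample satisfies Assumption 2.2 with $K=12$ and $S=(\Sigma+I/d)/2$. If $r_0\ge6/\delta$, Lemma 2.1 gives $W\preceq I+\Pi/3$ with $\operatorname{rank}\Pi\le3/\delta$. Let $c_1$ be the constant of Proposition 4.1 for accuracy $\delta$.

*Case $t\le c_1r$.* Put $\Sigma_1=\sigma A_{\mathcal I}/n_1$. By Proposition 4.1, $\|\Sigma_1-\Sigma\|\le(2+\delta)\sigma/n_1$ except with probability $e^{-t}=\alpha/2$. If $c\le c_1$, condition 1 places us in this case.

*Case $t>c_1r$.* Now $t/r\in[c_1,1/\delta]$. Take $\Gamma_0=\Sigma_0/\sigma$ and $v=n_1(\kappa-1+\delta^2)/\sigma^2$. Put $\Sigma_1=\sigma\widehat A/n_1$, using Proposition 5.1 with accuracy $\delta$ and a suitable $K=K(\kappa,\delta)$. Let $c_2$ be its constant.

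Choose $r_0$ large in terms of $c_1,c_2,\delta$. The only hypothesis left to check is
$$n_1\mathbb P[\|X\|^2>c_2\sigma]\le c_2r.$$
Since $r\ge\delta t$ and $\sigma^2\ge\delta nt/6$, this follows from condition 3 when $c\le c_2\delta/3$. Condition 2 implies condition 3 for large $C$, because the probability there is at most $\kappa r(\Sigma)^2/(c^2nt)$.

Thus, under any of the three conditions, except with probability $\alpha/2$,
$$\|\Sigma_1-\Sigma\|\le(2+\delta)\sqrt{\frac{(1+\delta)\kappa r}{3n_1}}+\sqrt{\frac{2(\kappa-1+\delta^2)t}{n_1}}.$$
Since $\sqrt r\le\sqrt{\hat r}+\sqrt{\delta t}+\sqrt{r_0}$, this gives (1.1) for small $\delta$.

Finally, let $\rho=C_1\sqrt{(\hat r+t)/n}$, where $C_1=C_1(\kappa,\varepsilon)$ makes $\rho$ dominate both the last bound and the preliminary error. Output $\Sigma_1$ if $\|\Sigma_1-\Sigma_0\|\le2\rho$, and $\Sigma_0$ otherwise, multiplied by $\hat s$ to undo the scaling. This preserves (1.1). Whether or not conditions 1–3 hold, the rescaled error is at most $3\rho$. $\square$

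## 7 Lower bounds

*Proof of Theorem 1.4.* The upper bounds follow from Theorem 1.3. We use (1.1) for laws satisfying condition 1 or 2. For the other laws, $r(\Sigma)$ is comparable to $t$. This is eventually impossible in (b), and it gives an error $o(\sqrt{r/n})$ in (a).

*Part (a).* Let $d=\lfloor r\rfloor\to\infty$. Take $X=\sqrt{\kappa/3}\,\chi g$, where $g\sim N(0,\Sigma)$ and $\chi$ is an independent Bernoulli variable with mean $3/\kappa$. This vector has covariance $\Sigma$ and kurtosis $\kappa$.

Give $\Sigma^{-1}$ the Wishart prior with $k=\lceil\sqrt{nd}\rceil$ degrees of freedom and mean $I$. The data reveal $N\sim\mathrm{Bin}(n,3/\kappa)$ Gaussian vectors $g_i$. Put $N'=k+N$ and $\Lambda=(kI+\sum_ig_ig_i^\top)/N'$. By conjugacy, conditionally on the data,
$$\Sigma=\Lambda^{1/2}V^{-1}\Lambda^{1/2},$$
where $V$ is Wishart with $N'$ degrees of freedom and mean $I$.

In probability, $N'/n\to3/\kappa$, and both $\|\Sigma-I\|$ and $\|V-I\|$ tend to zero. Hence so does $\|\Lambda-I\|$. Any estimator therefore satisfies
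$$\|\widehat\Sigma-\Sigma\|/\|\Sigma\|\ge(1-o_{\mathbb P}(1))\|A-V^{-1}\|,\qquad A=\Lambda^{-1/2}\widehat\Sigma\Lambda^{-1/2}.$$

Let $\rho$ be half the distance between the extreme eigenvalues of $V^{-1}$. Since $d\to\infty$ and $N'/d\to\infty$, the spectral distribution of $\sqrt{N'/d}\,(V-I)$ tends to the semicircle law on $[-2,2]$ [Bai and Yin, 1988]. Thus $\rho\ge(2-o_{\mathbb P}(1))\sqrt{d/N'}$.

Condition on the data and the eigenvalues. Then $V^{-1}=ODO^\top$, with $D$ diagonal and $O$ uniform on $SO(d)$. Jensen's inequality gives
$$\mathbb E_O\|A-ODO^\top\|\ge\|(\operatorname{tr}A/d)I-D\|\ge\rho.$$
The norm on the left is $2\rho$-Lipschitz in $O$ for the Frobenius metric. By concentration on $SO(d)$ [Meckes, 2019, Chapter 5], its variance is $O(\rho^2/d)$. So the relative error is at least $(2-o_{\mathbb P}(1))\sqrt{\kappa r/(3n)}$ under the prior, which proves (a).

*Part (b).* Take $d=1$. Under $P_p$, let $X=\pm1$ with probability $p/2$ each, and $X=0$ otherwise. The variance is $p$ and the kurtosis is $1/p$. Fix $\varepsilon\in(0,1)$, and put
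$$\Delta=(1-\varepsilon)\sqrt{2(\kappa-1)t/n},\qquad p_0=\frac1{\kappa(1-\Delta)},\qquad p_\pm=p_0(1\pm\Delta).$$
Eventually all three laws satisfy Assumption 1.1. Under $P_{p_0}^n$, each log-likelihood ratio $\log(dP_{p_0}^n/dP_{p_\pm}^n)$ has mean $((1-\varepsilon)^2+o(1))t$ and variance $O(t)$. Since $t\to\infty$, it is at most $(1-\varepsilon)t$ with probability tending to one.

One of the events $\{\widehat\Sigma\le p_0\}$ and $\{\widehat\Sigma\ge p_0\}$ has $P_{p_0}^n$-probability at least $1/2$. Under $P_{p_+}^n$ or $P_{p_-}^n$, respectively, it eventually has probability at least $e^{-(1-\varepsilon)t}/4>\alpha$. On that event the relative error is at least $\Delta/(1+\Delta)$. Let $\varepsilon\downarrow0$. $\square$

## 8 Conclusions

Under bounded kurtosis alone, we have found the exact minimax constant whenever either the dimension term or the confidence term dominates. Two questions remain.

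**Research direction 1.** Can condition 3 be removed when $t$ is comparable to $r(\Sigma)$? Our localization argument needs the rescaled observations to be short.

**Research direction 2.** What is the minimax constant as a function of $t/r(\Sigma)$? Neither coefficient in (1.1) can be decreased, but the best bound at intermediate ratios need not be a sum of the two terms.

## Bibliography

[Abdalla and Zhivotovskiy, 2022] Abdalla, P. and Zhivotovskiy, N. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

[Allen-Zhu et al., 2015] Allen-Zhu, Z., Liao, Z., and Orecchia, L. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*.

[Bai and Yin, 1988] Bai, Z. D. and Yin, Y. Q. Convergence to the semicircle law. *Ann. Probab.*, 16.

[Batson et al., 2012] Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41.

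[Boucheron et al., 2013] Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press.

[Brailovskaya and van Handel, 2024] Brailovskaya, T. and van Handel, R. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 34.

[Catoni, 2012] Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48.

[Catoni and Giulini, 2017] Catoni, O. and Giulini, I. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[Chafaï and Tikhomirov, 2018] Chafaï, D. and Tikhomirov, K. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*, 170.

[Freedman, 1975] Freedman, D. On tail probabilities for martingales. *Ann. Probab.*, 3.

[Gupta et al., 2024] Gupta, S., Hopkins, S., and Price, E. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. arXiv:2311.13010.

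[Han, 2022] Han, Q. Exact spectral norm error of sample covariance. arXiv:2207.13594.

[Lee and Valiant, 2022a] Lee, J. C. H. and Valiant, P. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS 2021*.

[Lee and Valiant, 2022b] Lee, J. C. H. and Valiant, P. Optimal sub-Gaussian mean estimation in very high dimensions. *ITCS*.

[Lehner, 1999] Lehner, F. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121.

[Maurer, 2016] Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*.

[Meckes, 2019] Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

[Mendelson and Zhivotovskiy, 2020] Mendelson, S. and Zhivotovskiy, N. Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.*, 48.

[Oliveira and Rico, 2024] Oliveira, R. I. and Rico, Z. F. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. *Ann. Statist.*, 52. arXiv:2209.13485.

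[Rico, 2022] Fernandez-Rico, Z. *Optimal statistical estimation: sub-Gaussian properties, heavy-tailed data, and robustness*. Doctoral thesis, IMPA.

[Srivastava and Vershynin, 2013] Srivastava, N. and Vershynin, R. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 41.

[Tikhomirov, 2018] Tikhomirov, K. Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*, 2018(20).

[Wang et al., 2026] Wang, R., Lau, L. C., and Zhou, H. Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111.
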